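# Trading Computed Directions for Samples in Stabilizing Subspace MPPI

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much of the computation in Stabilizing Subspace model predictive path integral control (SS-MPPI) can be replaced by sampling. SS-MPPI minimizes the cost exactly over a subspace of control sequences and samples the other directions. We consider $n$ identical copies of a linear quadratic (LQ) problem with a real unstable pole, one Gaussian update per time step, and a computed subspace of dimension $n-j$. We prove that at least $\frac13\exp(je^{-Cn/j})$ samples are needed, for every fixed subspace, covariance, temperature, and horizon. With fewer samples, the closed loop grows exponentially with probability at least $0.9$, from some initial pair of plant state and warm start of any prescribed size. For one explicit LQ problem, we attain this bound up to the constant $C$ and a factor polynomial in $n$, keeping the overshoot polynomial for $n$ steps. For that problem and requirement, the smallest subspace that works with polynomially many samples has dimension $n-\Theta(n/\log n)$.

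## 1. Introduction

How many directions must a sampling-based controller compute? Model predictive path integral (MPPI) control (Williams et al., 2018) computes none. It perturbs the previous control sequence at random and averages the perturbations with weights determined by their costs. Ito, Honda, and Wasa (2026) showed that the covariance of these perturbations sets a feedback gain, and that raising the gain lowers their bound on the effective sample size (ESS). Their remedy, SS-MPPI, minimizes exactly over a subspace chosen so that the closed loop is stable without exploration.

This remedy leaves the sampled directions with no part in stabilization. They could take a part, since a small gain $\kappa$ in one direction lowers the logarithm of the ESS by only about $\kappa^2/2$. A designer is also free to couple sampled and computed directions across inputs and along the horizon. *How far can the subspace shrink before the number of samples becomes prohibitive?*

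We answer this question for $n$ identical copies of an LQ problem with a real unstable pole, such as $n$ linearized inverted pendulums. The controller is that of Ito et al. (2026): it makes one update per time step, has a fixed Gaussian covariance, and warm-starts by shifting and appending zero. Without exploration, it must compute at least $n$ directions. We let it compute $n-j$ and call $j$ the *deficit*.

Our first contribution is a lower bound. A deficit of $j$ requires at least $\frac13\exp(je^{-Cn/j})$ samples, where $C$ depends only on a single copy. Dropping any fixed fraction of the $n$ directions therefore costs exponentially many samples, however the covariance is shaped and however long the horizon is. The bound holds for the finite-sample controller itself. In particular, neither the bias nor the state-dependent noise of the sampling error can replace the missing feedback.

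Our second contribution is a matching construction. One might expect each dropped direction to multiply the number of samples by a constant. For an explicit LQ problem with horizon three, the cost is far smaller: $L-1$ computed directions and one sampled direction of gain $(5/6)^L$ stabilize $L$ copies. For this problem, polynomially many samples save $\Theta(n/\log n)$ computed directions, if the overshoot may be polynomial over $n$ steps.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. A matrix is Schur if its eigenvalues lie in the open unit disc. The positive constants $c$ and $C$ may change between lines and depend only on the unit problem of Section 3.

## 2. Related Work

Finite-sample guarantees for the MPPI closed loop are given by Yoon and Kim (2026), Lei, Nešić, and Pu (2026), and Yan (2027), who also designs the warm start. These results give sufficient sample sizes. Tahori et al. (2026) estimate, under an approximation of the sampling error, how many samples a given design needs to follow its infinite-sample limit. The closest work is Ito et al. (2026), from which we take the controller, the augmented state, and the ESS formula. Their exploration threshold assumes infinitely many samples and a fixed covariance shape, and they do not bound the dimension of the subspace from below.

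Lower bounds are known for a single update. Importance weights collapse in high dimension (Bengtsson et al., 2008), and the necessary sample size is governed by a Kullback–Leibler divergence (Chatterjee and Diaconis, 2018). Pan et al. (2026) show that isotropic sampling needs exponentially many samples in the horizon to find a low-cost trajectory of an unstable plant. An inaccurate update need not destabilize a closed loop, however, and state-dependent noise can even stabilize one (Arnold et al., 1983). We know of no earlier lower bound that relates the number of samples to the computed dimension.

Our proofs borrow from the theory of feedback limitations. We use a Poisson integral as in Freudenberg and Looze (1985), and minimum-energy stabilization as in Braslavsky et al. (2007). The construction uses a classical extremal matrix for the relation between eigenvalues and singular values (see Horn, 1954).

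## 3. Preliminary

A *unit problem* consists of matrices $(A_1,B_1,Q_1,R_1)$ with $Q_1\succeq0$, $R_1\succ0$, $(A_1,B_1)$ stabilizable, and $(A_1,Q_1)$ detectable. We assume that $A_1$ has a real eigenvalue $a$ with $|a|>1$. Its $n$ copies form the problem $A=I_n\otimes A_1$, $B=I_n\otimes B_1$, $Q=I_n\otimes Q_1$, $R=I_n\otimes R_1$.

Let $P$ be the stabilizing solution of the discrete algebraic Riccati equation. Set $\bar R:=R+B^\top PB$, $K_{\rm lq}:=\bar R^{-1}B^\top PA$, and $A_c:=A-BK_{\rm lq}$, which is Schur. For a control sequence $U=(u_0,\dots,u_{T-1})$, let $\tilde x_0=x$ and $\tilde x_{\tau+1}=A\tilde x_\tau+Bu_\tau$. The cost is

$$J(x,U):=\sum_{\tau<T}\big(\tilde x_\tau^\top Q\tilde x_\tau+u_\tau^\top Ru_\tau\big)+\tilde x_T^\top P\tilde x_T=x^\top Px+\|v\|^2. \tag{1}$$

The second form follows by completing squares, where the *gap* $v$ has the blocks $v^\tau:=\bar R^{1/2}(u_\tau+K_{\rm lq}\tilde x_\tau)$.

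**SS-MPPI.** A *design* consists of a horizon $T$, a subspace $\mathcal H$ of control sequences of dimension $d_h$, a covariance $\Sigma_s\succ0$, and a temperature $\lambda>0$. Let the $d_s$ columns of $V_s$ be an orthonormal basis of $\mathcal H^\perp$. At time $t$, the controller has a warm start $\mu_t$ and draws $K$ fresh independent vectors $\nu_k\sim\mathcal N(0,I_{d_s})$. It forms

$$U^{(k)}:=\arg\min\{J(x_t,U):U\in\mu_t+V_s\Sigma_s^{1/2}\nu_k+\mathcal H\}$$

and the weights $\bar w_k\propto e^{-J(x_t,U^{(k)})/\lambda}$, normalized to sum to one. The first input of $\sum_k\bar w_kU^{(k)}$ is applied to the plant $x_{t+1}=Ax_t+Bu_t$. The remaining inputs, followed by zero, become $\mu_{t+1}$. The choice $\mathcal H=\{0\}$ is MPPI. Neither $\mathcal H$ nor $\Sigma_s$ has to respect the division into copies.

**Closed loop and sample efficiency.** The augmented state $\xi_t:=(x_t,v_t)$, where $v_t$ is the gap of $(x_t,\mu_t)$, is an invertible linear function of $(x_t,\mu_t)$. Let $\hat\nu:=\sum_k\bar w_k\nu_k$, let $m$ be its limit as $K\to\infty$, and call $\varepsilon:=\hat\nu-m$ the *sampling error*. Appendix A.1 shows that

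$$\xi_{t+1}=\mathcal A\xi_t+\mathcal B\varepsilon_t. \tag{2}$$

The infinite-sample closed loop is thus exponentially stable exactly when $\mathcal A$ is Schur. If $w$ denotes the unnormalized weight of one sample, the normalized ESS is $\mathrm{ess}:=(\mathbb Ew)^2/\mathbb Ew^2$.

## 4. A Lower Bound for Every Design

The following theorem bounds both the ESS of a stable design and the number of samples of the actual controller.

**Theorem 1.** *For every unit problem, there is a constant $C$ such that the following statements hold for all $1\le j\le n$ and every design with $d_h=n-j$.*

*(a) If $\mathcal A$ is Schur, then $\mathrm{ess}\le\exp(-je^{-Cn/j})$ at every augmented state.*

*(b) Suppose that*

$$\log(3K)\le j\,e^{-Cn/j}. \tag{3}$$

*For every norm $\|\cdot\|_*$ and every $r>0$, there is an initial augmented state with $\|\xi_0\|_*=r$ such that, for each $t\ge1$,*

$$\Pr\Big(\max_{t'\le2t}\|\xi_{t'}\|_*\ge\tfrac12|a|^{t/6}r\Big)\ge0.9 .$$

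*Proof (sketch; the full proof is in Appendices A.1–A.5).* There are $j$ unstable coordinates that the computed directions cannot move. A Poisson integral shows that the computed directions amplify the sampled feedback on these coordinates by at most $e^{Cn}$ in volume. Spread over order $j$ coordinates, this is $e^{Cn/j}$ for each, which gives (a). The same argument shows that weaker feedback leaves at least $j/2$ directions of sampling error that are costly to undo.

For (b), we distinguish two kinds of states. Where the ESS is very small, one sample has a large weight and throws the $j$ coordinates beyond the reach of later samples. Elsewhere, the sampling error has size about $\sigma\sqrt j$ or more in the costly directions, where $\sigma^2=\sum_k\bar w_k^2$. Its component along the one direction that would help is only $O(\sigma\sqrt{\log 3K})$. The energy needed for stabilization therefore grows geometrically. ∎

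The growth rate in (b) does not depend on $n$, $K$, or the design, and the growth starts at once. The theorem thus describes a prompt failure, rather than a rare event after a long run. For $j\ge\delta n$ with fixed $\delta>0$, it requires $K\ge e^{\Omega(n)}$. This includes MPPI with every covariance shape and horizon.

The dimension $n$ is the right reference when the unit problem has one input. Let $\mathcal H$ be the last input block, which has dimension $n$. At zero exploration, the controller then appends the LQ input to the shifted sequence, as in classical stabilizing MPC (Mayne et al., 2000). The updated gap vanishes after at most $T$ steps, so the closed loop is stable.

## 5. Attaining the Lower Bound

The factor $e^{-Cn/j}$ makes (3) vacuous when $j$ is a small multiple of $n/\log n$. This section shows that the factor cannot be removed. We use the unit problem

$$A_1=\begin{bmatrix}a&0\\1&0\end{bmatrix},\quad B_1=\begin{bmatrix}1\\0\end{bmatrix},\quad Q_1=\begin{bmatrix}1&a\\a&a^2\end{bmatrix},\quad R_1=1,\qquad a=\tfrac43 . \tag{4}$$

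### 5.1 Computed directions as amplifiers

**Theorem 2.** *Consider $n$ copies of (4). Let $j,L\ge1$ be integers with $jL\le n$, let $r>0$, and set $\kappa:=(5/6)^L$. There is a design with $T=3$ and $d_h=n-j$ for which the following statements hold.*

*(a) The matrix $\mathcal A$ is Schur, and $\mathrm{ess}\ge e^{-j\kappa^2}$ at the origin.*

*(b) Let $0<\beta\le1$, $t\ge1$, and $\|\xi_0\|\le r$. With probability at least $1-C^Lnt\,e^{j\kappa^2}/(K\beta^2)$,*

$$\|\xi_{t'}\|\le C^L\,0.96^{\,t'}\|\xi_0\|+\beta r\qquad\text{for all }t'\le t .$$

*Proof (sketch; the full proof is in Appendix A.6).* We choose directions that sense one combination of the copies and act on another. The closed loop then depends on an $n\times n$ gain matrix $\Theta$. Its singular values are the gains of the directions, namely $1$ for a computed direction and $\kappa$ for a sampled one. Stability depends only on its eigenvalues. An $L\times L$ matrix with singular values $1,\dots,1,\kappa$ can have all eigenvalues equal to $\kappa^{1/L}=5/6$, which is a stabilizing value. ∎

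This design is unstable at zero exploration, so the stability condition of Ito et al. (2026, Section 5.1) excludes it. It needs exploration as feedback, but only an exponentially small amount in $L$.

### 5.2 The smallest subspace

Fix $\gamma>0$. We say that a design *holds the plant* with $K$ samples if, for some $r>0$ and every $\|\xi_0\|\le r$,

$$\Pr\Big(\max_{t\le n}\|\xi_t\|\le n^\gamma r\Big)\ge\tfrac12 .$$

Let $K^\star(n,j)$ be the least $K$ with which some design with $d_h=n-j$ holds the plant.

**Corollary 3.** *Consider $n$ copies of (4), and fix $\gamma$ above a suitable absolute constant. For all sufficiently large $n$ and all $1\le j\le n$,*

$$je^{-Cn/j}-\log3\ \le\ \log K^\star(n,j)\ \le\ je^{-n/(6j)}+C\log n .$$

*The least $d_h$ for which some design holds the plant with $K\le n^\gamma$ is $n-\Theta(n/\log n)$. The lower bounds on $K^\star$ and $d_h$ are valid for every unit problem.*

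*Proof.* Theorem 1(b) with $t=\lfloor n/2\rfloor$ gives the lower bound, since $\frac12|a|^{t/6}>n^\gamma$ for large $n$. For the upper bound, use Theorem 2(b) with $\beta=1$, $t=n$, and $L=\min\{\lfloor n/j\rfloor,\lceil3\log n\rceil\}$. Then $C^L$ is polynomial in $n$, and $j\kappa^2\le je^{-L/3}\le je^{-n/(6j)}+1$.

Finally, $j=\lfloor n/(6\log n)\rfloor$ makes the upper bound $O(\log n)$. Every $j\ge2Cn/\log n$ makes the lower bound $\Omega(\sqrt n/\log n)$. ∎

## 6. Conclusion

On $n$ identical LQ problems with a real unstable pole, SS-MPPI with polynomially many samples must compute $n-O(n/\log n)$ directions. An explicit problem shows that a saving of order $n/\log n$ is possible.

The constants in the two exponents do not match, and we do not claim the saving for every unit problem. The lower bound chooses the initial warm start together with the plant state, as the usual definition of stability for the augmented system allows. It does not cover adaptive covariances, several updates per time step, or other warm starts.

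## Appendix A. Proofs

### A.1 Closed-loop system and ESS

Multiplying states and inputs by $\sqrt{2/\lambda}$ and $\Sigma_s$ by $2/\lambda$, we may assume that $\lambda=2$.

**The update.** The derivative $\mathcal M:=\partial v/\partial U$ is block lower triangular and invertible. Let $P_s$ be the orthogonal projection onto $(\mathcal{MH})^\perp$, and set

$$Y:=P_s\mathcal MV_s\Sigma_s^{1/2},\qquad \hat S:=Y^\top Y,\qquad b:=Y^\top v .$$

The matrix $Y$ is a bijection onto $\operatorname{im}P_s$. By (1), the sample $U^{(k)}$ has the gap $P_sv+Y\nu_k$. Its weight is therefore proportional to $w(\nu_k)$, where $w(\nu):=\exp(-b^\top\nu-\frac12\nu^\top\hat S\nu)$.

Let $s_1\ge s_2\ge\dots>0$ be the eigenvalues of $\hat S$, and let $\kappa_i:=s_i/(1+s_i)$. Gaussian integration gives $m=-(I+\hat S)^{-1}b$ and

$$-\log\mathrm{ess}=\tfrac12\mathcal D+b^\top(I+\hat S)^{-1}(I+2\hat S)^{-1}b, \tag{5}$$

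where

$$\mathcal D:=-\sum_i\log(1-\kappa_i^2)=\sum_i\log\Big(1+\frac{s_i^2}{1+2s_i}\Big).$$

We will use $\sum_i\kappa_i^2\le\mathcal D$ and $1+s_i\le2/(1-\kappa_i^2)$.

The updated gap is $P_sv+Y\hat\nu=\Gamma v+Y\varepsilon$, where $\Gamma:=P_s-Y(I+\hat S)^{-1}Y^\top$ satisfies $0\preceq\Gamma\preceq I$.

**The shift.** Applying the first input and shifting is the linear map

$$W(x,v)=\big(A_cx+B\bar R^{-1/2}v^0,\ (v^1,\dots,v^{T-1},\bar R^{1/2}K_{\rm lq}\tilde x_T)\big),$$

where $\tilde x_T=A_c^Tx+\sum_{\tau<T}A_c^{T-1-\tau}B\bar R^{-1/2}v^\tau$. This proves (2) with $\mathcal A:=W\operatorname{diag}(I,\Gamma)$ and $\mathcal B\varepsilon:=W(0,Y\varepsilon)$.

The map $W$ differs from the pure shift of $v$ only in the plant state and the last block. Since $A_c$ consists of copies of a fixed Schur matrix, this difference is bounded uniformly in $n$ and $T$. Hence $\|W\|\le C$ and

$$\mathcal A=\mathcal C+\mathcal R,\qquad\|\mathcal C\|\le1,\qquad\|\mathcal R\|\le C,\qquad\operatorname{rank}\mathcal R\le Cn. \tag{6}$$

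The pair $(\mathcal A,\mathcal B)$ is stabilizable. Indeed, the feedback defined by $Y\varepsilon=-\Gamma v$ makes the updated gap zero and gives $x_{t+1}=A_cx_t$.

**Coordinates that computation cannot move.** Let $l\neq 0$ satisfy $l^\top A_1=al^\top$. Set $\Psi_0:=I_n\otimes l^\top$ and $\Psi U:=\sum_\tau a^{-1-\tau}\Psi_0Bu_\tau$. Applying the first input and shifting multiplies $\Psi_0x+\Psi U$ by $a$.

Stabilizability gives $l^\top B_1\ne0$, so $\Psi$ has rank $n$. Since $\dim\Psi\mathcal H\le n-j$, there is a $j\times n$ matrix $Z$ of rank $j$ with $Z\Psi\mathcal H=0$. Then $\Pi:=Z\Psi V_s\Sigma_s^{1/2}$ has rank $j$. Multiplying $Z$ on the left by an invertible matrix, we arrange that $\Pi\Pi^\top=I_j$. The linear function $z_t=z(\xi_t):=Z(\Psi_0x_t+\Psi\mu_t)$ satisfies

$$z_{t+1}=a\big(z_t+\Pi(m_t+\varepsilon_t)\big) \tag{7}$$

along every solution of (2), for arbitrary inputs $\varepsilon_t$.

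### A.2 The energy needed for stabilization

Choose $\rho\in[|a|^{1/3},|a|^{1/2}]$ that is not the modulus of an eigenvalue of $\mathcal A$. For a stabilizable pair with no eigenvalue on the unit circle, the Riccati equation with zero state weight and identity input weight has a unique stabilizing solution, which is positive semidefinite (Lancaster and Rodman, 1995, Chapter 13). Applied to $(\mathcal A/\rho,\mathcal B/\rho)$, this gives a quadratic form $\mathcal V\ge0$ with

$$\mathcal V(\xi)=\min_\varepsilon\big\{\|\varepsilon\|^2+\rho^{-2}\mathcal V(\mathcal A\xi+\mathcal B\varepsilon)\big\}. \tag{8}$$

Under the minimizing linear feedback, $\rho^{-t}\xi_t$ decays geometrically and $\sum_t\rho^{-2t}\|\varepsilon_t\|^2=\mathcal V(\xi_0)$. Define the symmetric matrix $\Xi$ by $\varepsilon^\top\Xi\varepsilon=\mathcal V(\mathcal B\varepsilon)$, and set $c_0:=(a^2-|a|)/4$.

**Lemma 4.** *There is a constant $C_0$ such that, if $\mathcal D\le je^{-C_0n/j}$, then at least $j/2$ eigenvalues of $\Xi$ are at least $c_0$.*

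*Proof.* Suppose not. Then $\operatorname{im}\Pi^\top$ contains a subspace of dimension $q$, with $j/2<q\le j$, on which $\varepsilon^\top\Xi\varepsilon\le c_0\|\varepsilon\|^2$. Let the columns of $E_0$ be an orthonormal basis of this subspace.

Start (2) from zero, apply a column of $E_0$ at time zero, and use the minimizing feedback afterwards. Collect the resulting $\varepsilon_t$, $m_t$, and $z_t$ into matrices $E_t$, $M_t$, and $\tilde Z_t$ with $q$ columns. Then

$$\sum_{t\ge1}\rho^{-2(t-1)}E_t^\top E_t\preceq c_0I. \tag{9}$$

The series $E(\zeta):=\sum_tE_t\zeta^t$, and likewise $M(\zeta)$ and $\tilde Z(\zeta)$, are analytic near the disc $|\zeta|\le1/\rho$. This disc contains $1/a$.

For a matrix $X$ with $q$ columns, let $\operatorname{vol}X:=\det(X^*X)^{1/2}$. This is the Euclidean norm of the vector of its $q\times q$ minors, so $\log\operatorname{vol}M(\zeta)$ is subharmonic. Left multiplication by a matrix scales $\operatorname{vol}$ by at most the product of its $q$ largest singular values.

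*Lower bound at $1/a$.* By (7), $(1-a\zeta)\tilde Z=a\zeta\,\Pi(M+E)$. Hence $\Pi M(1/a)=-\Pi E(1/a)$. By (9) and the Cauchy–Schwarz inequality,

$$\|E(1/a)-E_0\|\le\sqrt{c_0/(a^2-\rho^2)}\le\tfrac12 .$$

Since $\Pi E_0$ has orthonormal columns, $\operatorname{vol}M(1/a)\ge2^{-q}$.

*Upper bound on the circle $|\zeta|=1/\rho$.* Write $m=\mathcal F\xi$, so that $M=\zeta\mathcal F(I-\zeta\mathcal A)^{-1}\mathcal BE$ on the circle. The $i$th largest singular values of $\mathcal F$ and $\mathcal B$ are at most $\sqrt{s_i}$ and $C\sqrt{s_i}$. Factor

$$I-\zeta\mathcal A=(I-\zeta\mathcal C)G(\zeta),\qquad G(\zeta):=I-\zeta(I-\zeta\mathcal C)^{-1}\mathcal R .$$

By (6), both $(I-\zeta\mathcal C)^{-1}$ and $G$ have norm at most $C$ on the disc, and at most $Cn$ singular values of $G$ exceed one. The product of any subfamily of the singular values of $G$ is therefore at most $e^{Cn}$. In particular, $|\det G|\le e^{Cn}$, and the $q$ largest singular values of $G^{-1}$ have product at most $e^{Cn}/|\det G|$. Since $\log\operatorname{vol}E\le\frac12\|E\|_F^2$, we obtain on the circle

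$$\log\operatorname{vol}M\le\sum_{i\le q}\log s_i+\big(Cn-\log|\det G|\big)+\tfrac12\|E\|_F^2 .$$

*Comparison.* The last two terms are nonnegative, and each has mean at most $Cn$ on the circle. For the first, $\log|\det G|$ is subharmonic and vanishes at zero, so its mean is nonnegative. For the second, use Parseval's identity and (9). The Poisson kernel at $1/a$ is at most $(|a|+\rho)/(|a|-\rho)\le C$. Subharmonicity of $\log\operatorname{vol}M$ and the lower bound thus give

$$\prod_{i\le q}s_i\ge e^{-Cn}.$$

On the other hand, $s_i\le2\kappa_i/(1-\kappa_i^2)$, so the arithmetic–geometric mean inequality bounds this product by $2^qe^{\mathcal D}(\mathcal D/q)^{q/2}$. As $\mathcal D\le n$, it follows that $\mathcal D\ge qe^{-Cn/q}\ge\frac j2e^{-2Cn/j}$. This contradicts the hypothesis when $C_0$ is large. ∎

### A.3 States with a very small ESS

Set $\ell:=\log(3K)\ge1$. Call an augmented state *regular* if $\mathrm{ess}\ge e^{-640\ell}$. Probabilities at a state refer to the samples drawn at that state.

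**Lemma 5.** *At a state that is not regular, $\max_k\bar w_k\ge1/200$ with probability at least $0.98$.*

*Proof.* The function $\log w$ is a strictly concave quadratic. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\phi(y):=-\log\Pr(\log w>y)$ is convex. It increases bijectively from $(-\infty,\max\log w)$ onto $(0,\infty)$, and its inverse $\psi$ is concave. Thus $\log w(\nu_k)=\psi(\omega_k)$ with independent standard exponential variables $\omega_k$. Let $\ell_1:=\log(100K)$.

Suppose that the left derivative of $\psi$ at $\ell_1$ is less than $2$. Then $\psi(\omega)\le\psi(\ell_1)+2(\omega-\ell_1)^+$, and so

$$\mathbb Ew^{1/4}\le2e^{\psi(\ell_1)/4},\qquad\mathbb Ew^{1/8}\ge e^{-\ell_1}e^{\psi(\ell_1)/8}.$$

The ESS of the weight $w^{1/8}$ is therefore at least $e^{-2\ell_1}/2\ge e^{-10\ell}$. This weight corresponds to $(\hat S/8,b/8)$. Passing back to $(\hat S,b)$ multiplies each term of (5) by at most $64$, because $\log(1+64y)\le64\log(1+y)$. The state would then be regular.

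Hence $\psi$ has slope at least $2$ on $(0,\ell_1]$. With probability at least $0.99$, we have $\omega_{\max}:=\max_k\omega_k\le\ell_1$, and then

$$\frac1{\max_k\bar w_k}\le\sum_ke^{-2(\omega_{\max}-\omega_k)}.$$

The successive spacings of the $\omega_k$, counted from the top, are independent exponential variables of rates $1,2,\dots,K-1$. The sum therefore has mean $\sum_{i\le K}\prod_{h<i}\frac h{h+2}=\sum_{i\le K}\frac2{i(i+1)}\le2$. By Markov's inequality, it is at most $200$ with probability at least $0.99$. ∎

**Lemma 6.** *Let $j\ge C\ell$ with $C$ sufficiently large, and set $z_*:=\sqrt j/1600$.*

*(i) If $\xi_t$ is not regular, then $\max\{\|z_t\|,\|z_{t+1}\|\}\ge z_*$ with conditional probability at least $0.97$.*

*(ii) If $\|z_t\|\ge z_*$, then, with conditional probability at least $0.99$, $\|z_{t+h}\|\ge\frac12|a|^h\|z_t\|$ for all $h\ge0$.*

*Proof.* (i) The vectors $\Pi\nu_k$ are independent standard Gaussian vectors in $\mathbb R^j$. Let $o_k:=\Pi\nu_k/\|\Pi\nu_k\|$. Except with probability $3K^2e^{-cj}\le0.01$, we have $\|\Pi\nu_k\|\ge\sqrt j/2$ for all $k$, and $|o_k^\top\Pi\nu_{k'}|\le\sqrt j/800$ for all $k\ne k'$. If also $\bar w_k\ge1/200$, then

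$$o_k^\top\Pi\hat\nu\ge\sqrt j/400-\sqrt j/800=2z_*.$$

By (7), $\|\Pi\hat\nu\|\le\|z_t\|+\|z_{t+1}\|$, so Lemma 5 gives the claim.

(ii) By (7), $a^{-h}z_{t+h}=z_t+\sum_{i<h}a^{-i}\Pi\hat\nu_{t+i}$. The component of the sum along $o:=z_t/\|z_t\|$ is bounded in modulus by $\sum_{i\ge0}|a|^{-i}\max_k|o^\top\Pi\nu_{t+i,k}|$. This bound has mean at most $C\sqrt\ell$, so it is at most $z_*/2$ with probability at least $0.99$. ∎

### A.4 The sampling error at regular states

At a regular state, (5) gives $\mathcal D\le1280\ell$ and $\|m\|^2\le1280\ell$. Since $1+s_1\le2e^{\mathcal D}$, we also have

$$\operatorname{Var}(\log w)=\|b\|^2+\tfrac12\sum_is_i^2\le(1+s_1)^2\big(\|m\|^2+\mathcal D\big)\le e^{C\ell}. \tag{10}$$

Both lemmas below measure the error against the random scale $\sigma:=(\sum_k\bar w_k^2)^{1/2}$.

**Lemma 7.** *At a regular state, $\mathbb E(u^\top\varepsilon/\sigma)^2\le C\ell$ for every fixed unit vector $u$.*

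*Proof.* Set $\alpha_k:=\bar w_k/\sigma$ and $\chi_k:=u^\top(\nu_k-m)$. Then $X:=u^\top\varepsilon/\sigma=\sum_k\alpha_k\chi_k$ and $\sum_k\alpha_k^2=1$.

Let $\partial_k$ denote differentiation in $\nu_k$ along $u':=(I+\hat S)^{-1}u$. We have

$$g_k:=\partial_k\log w(\nu_k)=u^\top\big(m-\hat S(I+\hat S)^{-1}\nu_k\big),\qquad\chi_k+g_k=u'^\top\nu_k .$$

Gaussian integration by parts gives $\mathbb E[\chi_kf]=\mathbb E[\partial_kf-g_kf]$ for smooth $f$ whose value and gradient grow at most polynomially. Direct differentiation gives

$$\partial_k\alpha_k=\alpha_kg_k(1-\alpha_k^2),\qquad\partial_kX=\alpha_k(g_k\chi_k+u^\top u')-\alpha_k^2g_kX .$$

Taking $f=\alpha_kX$ and summing over $k$ yields

$$\mathbb EX^2=\mathbb E\sum_k\big[\alpha_k^2(g_k\chi_k+u^\top u')-2\alpha_k^3g_kX\big].$$

Let $\chi_*:=\max_k\max\{|g_k|,|\chi_k|\}$. The right side is at most $1+\mathbb E\chi_*^2+2\mathbb E[\chi_*|X|]$. Since $2\chi_*|X|\le2\chi_*^2+X^2/2$, we get $\mathbb EX^2\le2+6\,\mathbb E\chi_*^2$.

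The $2K$ variables $g_k,\chi_k$ are Gaussian, with variances at most one and means at most $\|m\|$ in modulus. Hence $\mathbb E\chi_*^2\le C\ell$. ∎

We next use Theorem 1 of Bobkov and Chistyakov (2014). For independent random vectors $X_k$ in $\mathbb R^p$, with $\mathsf M(\cdot)$ the essential supremum of the density, it states that

$$\mathsf M\Big(\sum_kX_k\Big)^{-2/p}\ge e^{-1}\sum_k\mathsf M(X_k)^{-2/p}. \tag{11}$$

**Lemma 8.** *Let $\Phi$ be a fixed matrix with $p\ge C\ell$ orthonormal rows, where $C$ is sufficiently large. At a regular state, for every fixed $y\in\mathbb R^p$ and $0<\theta\le1/120$,*

$$\Pr\big(\|\Phi\varepsilon-y\|\le\theta\sigma\sqrt p\big)\le3\theta .$$

*Proof.* Absorbing $\Phi m$ into $y$, we may replace $\varepsilon$ by $\hat\nu$. Partition the real line into cells of length $\Delta:=\theta^2/K$, and round each $\log w(\nu_k)$ down to the left end of its cell. Let $\tilde w_k$ be the resulting normalized weights and $\tilde\sigma^2:=\sum_k\tilde w_k^2$. Then $|\bar w_k-\tilde w_k|\le2\Delta\tilde w_k$ and $\sigma\le2\tilde\sigma$.

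Except with probability $\theta$, we have $\sum_k\|\Phi\nu_k\|^2\le Kp/\theta$. By the Cauchy–Schwarz inequality, rounding then changes $\Phi\hat\nu$ by at most $2\theta\tilde\sigma\sqrt p$. In that case, the event in the lemma implies

$$\Big\|\sum_k\frac{\tilde w_k}{\tilde\sigma}\Phi\nu_k-\frac y{\tilde\sigma}\Big\|\le4\theta\sqrt p. \tag{12}$$

By (10) and Chebyshev's inequality, some $N_\theta\le(e^\ell/\theta)^C$ cells carry all but $\theta/(2K)$ of the law of $\log w$. Set $F:=2KN_\theta/\theta$. Those of these cells with probability less than $1/F$ carry at most $\theta/(2K)$ in total. Except with probability $\theta$, every sample therefore lies in a cell of probability at least $1/F$.

Condition on any such list of cells. The weights $\tilde w_k$ are now fixed, and the vectors $\Phi\nu_k$ are independent with densities at most $F(2\pi)^{-p/2}$. By (11), the sum in (12) has density at most $F(e/2\pi)^{p/2}$. A ball of radius $4\theta\sqrt p$ has volume at most $(32\pi e\theta^2)^{p/2}$. The conditional probability of (12) is thus at most

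$$F(4e\theta)^p\le(e^\ell/\theta)^C\theta^{p/2}\le\theta .$$

Adding the two exceptional probabilities proves the lemma. ∎

### A.5 Proof of Theorem 1

(a) If $\mathcal A$ is Schur, then $\mathcal V=0$ and $\Xi=0$. Lemma 4 forces $\mathcal D>je^{-C_0n/j}$, and (5) gives the claim for every $C\ge C_0+1$.

(b) Take the constant in (3) large. Since $n\ge j$, the ratio $j/\ell$ is then as large as required below, and $1280\ell\le je^{-C_0n/j}$.

Let $z_r>0$ be the maximum of $\|z(\xi)\|$ on the sphere $\|\xi\|_*=r$, so that

$$\|\xi\|_*\ge r\|z(\xi)\|/z_r\qquad\text{for all }\xi. \tag{13}$$

If $z_r\ge z_*$, start at a maximizer. Lemma 6(ii) and (13) then prove the claim.

Assume from now on that $z_r<z_*$, and let $t_*$ be the first time at which the state is not regular. On $\{t_*<t\}$, Lemma 6 and the strong Markov property give $\|z_{2t}\|\ge\frac12|a|^tz_*$, except with probability $0.04$. By (13), we then have $\|\xi_{2t}\|_*\ge\frac12|a|^tr$. This holds for every initial state, and it completes the proof if no state is regular.

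Otherwise $\mathcal D\le1280\ell$, so Lemma 4 applies. Let the rows of $\Phi$ be $p:=\lceil j/2\rceil$ orthonormal eigenvectors of $\Xi$ with eigenvalues at least $c_0$. Choose $\xi_0$ to maximize $\mathcal V$ on the sphere $\|\xi\|_*=r$. Then $\mathcal V(\xi_0)>0$.

Fix a regular state $\xi$, and write $\mathcal V_+:=\mathcal V(\mathcal A\xi+\mathcal B\varepsilon)$. Let $\varepsilon^\star$ be the minimizer in (8), and let $u$ be a unit vector with $\varepsilon^\star=\|\varepsilon^\star\|u$. Completing the square in (8) gives

$$\rho^{-2}\mathcal V_+\ge\mathcal V(\xi)+\|\varepsilon-\varepsilon^\star\|^2-\|\varepsilon\|^2\ge\mathcal V(\xi)-(u^\top\varepsilon)^2 .$$

If $\varepsilon^\circ$ minimizes $\mathcal V_+$ as a function of $\varepsilon$, then also

$$\mathcal V_+\ge(\varepsilon-\varepsilon^\circ)^\top\Xi(\varepsilon-\varepsilon^\circ)\ge c_0\|\Phi(\varepsilon-\varepsilon^\circ)\|^2 .$$

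Both $u$ and $\varepsilon^\circ$ depend only on $\xi$. Set $X:=u^\top\varepsilon/\sigma$ and $\Upsilon:=\|\Phi(\varepsilon-\varepsilon^\circ)\|/(\sigma\sqrt p)$, which is positive almost surely by Lemma 8. The two inequalities combine to give

$$\mathcal V_+\ge\rho^2e^{-\Lambda}\mathcal V(\xi),\qquad\Lambda:=\log\Big(1+\frac{\rho^2X^2}{c_0p\Upsilon^2}\Big)\ge0. \tag{14}$$

For $0<\theta\le1/120$, we have $\Lambda\le\rho^2X^2/(c_0p\theta^2)+2\log^+(\theta/\Upsilon)$. Lemma 8 gives

$$\mathbb E\log^+(\theta/\Upsilon)=\int_0^\infty\Pr(\Upsilon<\theta e^{-y})\,dy\le3\theta .$$

With Lemma 7, it follows that $\mathbb E\Lambda\le C\ell/(j\theta^2)+6\theta$. Choosing $\theta$ small and then $j/\ell$ large makes this at most $(\log\rho)/100$.

The sum of the $\Lambda_{t'}$ over $t'<\min\{t,t_*\}$ therefore has mean at most $t(\log\rho)/100$. Except with probability $0.01$, it is at most $t\log\rho$. On $\{t_*\ge t\}$, inequality (14) then gives $\mathcal V(\xi_t)\ge\rho^t\mathcal V(\xi_0)$. By the choice of $\xi_0$,

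$$\|\xi_t\|_*\ge\rho^{t/2}r\ge|a|^{t/6}r .$$

The exceptional probabilities of the cases $t_*<t$ and $t_*\ge t$ sum to at most $0.05$. ∎

### A.6 Proof of Theorem 2

**The unit problem.** The pair $(A_1,B_1)$ in (4) is controllable, and $Q_1$ does not annihilate the unstable eigenvector $(a,1)$. Write the state as $(y,y^-)$, and set $y^+:=ay+u$. The quadratic form $f(y,y^-):=(y+ay^-)^2+2a^2y^2$ satisfies

$$(y+ay^-)^2+u^2+f(y^+,y)=f(y,y^-)+(2+2a^2)(y^+)^2 .$$

It therefore solves the Riccati equation, and its regulator $u=-ay$ makes $A_c$ nilpotent.

For $n$ copies, the block $v^\tau$ is $\sqrt{2+2a^2}$ times the vector of the predicted values of $y$ at step $\tau+1$. With $T=3$, the map $W$ thus acts on the gap by

$$(v^0,v^1,v^2)\mapsto(v^1,v^2,\tfrac43v^2). \tag{15}$$

From time two on, the plant state is a bounded linear function of the two preceding updated gaps.

**The design.** Let $N$ be the $L\times L$ nilpotent Jordan block, let $\vartheta:=5/6$, and set

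$$\Theta_L:=(\vartheta I+N)(I+\vartheta N)^{-1}.$$

This matrix is triangular with diagonal entries $\vartheta$. The identity

$$(I+\vartheta N)^\top(I+\vartheta N)-(\vartheta I+N)^\top(\vartheta I+N)=(1-\vartheta^2)(I-N^\top N)$$

shows that $I-\Theta_L^\top\Theta_L$ has rank one. Hence $L-1$ singular values of $\Theta_L$ equal one, and the last is $\det\Theta_L=\kappa$.

Let $\Theta$ be block diagonal with $j$ copies of $\Theta_L$ and the block $I_{n-jL}$. Its polar decomposition is $\Theta=(D_1+\kappa D_2)O$. Here $O$ is orthogonal, and $D_1,D_2$ are complementary orthogonal projections of ranks $n-j$ and $j$. Define the isometry

$$\Omega:=\frac1{\sqrt{50}}\begin{bmatrix}5O^\top\\-4I\\3I\end{bmatrix}.$$

Take $\lambda=2$ and $\mathcal H:=\mathcal M^{-1}\Omega\operatorname{im}D_1$, so that $P_s=I-\Omega D_1\Omega^\top$. Since $P_s\mathcal MV_s$ is a bijection onto $\operatorname{im}P_s$, for every $\iota>0$ there is $\Sigma_s\succ0$ with

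$$YY^\top=\frac\kappa{1-\kappa}\,\Omega D_2\Omega^\top+\iota P_s .$$

(a) We first consider the limit $\iota=0$, in which $\Gamma=I-\Omega(D_1+\kappa D_2)\Omega^\top$. After one step, (15) gives $3v^2=4v^1$, so $\Omega^\top v=5Ov^0/\sqrt{50}$. From then on,

$$\begin{bmatrix}v^0_{t+1}\\v^1_{t+1}\end{bmatrix}=\mathcal E\begin{bmatrix}v^0_t\\v^1_t\end{bmatrix},\qquad\mathcal E:=\begin{bmatrix}\frac25\Theta&I\\-\frac3{10}\Theta&\frac43I\end{bmatrix}.$$

The blocks of $\zeta I-\mathcal E$ commute, and their block determinant is

$$\zeta^2I-\big(\tfrac43I+\tfrac25\Theta\big)\zeta+\tfrac56\Theta. \tag{16}$$

The matrix (16) is block diagonal with triangular blocks of size at most $L$. Each diagonal entry is either $(\zeta-\frac56)^2$ or $\zeta^2-\frac{26}{15}\zeta+\frac56$. The latter has two complex roots of modulus $\sqrt{5/6}<0.92$.

On $|\zeta|=0.95$, the blocks of (16) have bounded norm, and their diagonal entries are bounded away from zero. Their inverses therefore have norm at most $C^L$, and so does $(\zeta I-\mathcal E)^{-1}$. Cauchy's formula gives $\|\mathcal E^t\|\le C^L0.95^t$, and hence $\|\mathcal A^t\|\le C^L0.95^t$. Moreover,

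$$\mathcal D/2=-\tfrac j2\log(1-\kappa^2)<j\kappa^2,$$

because $\kappa^2\le25/36$.

If $\|X^t\|\le h\varrho^t$ for all $t\ge0$, then $\|(X+X')^t\|\le h(\varrho+h\|X'\|)^t$. By continuity, we can thus fix $\iota>0$ so small that

$$\|\hat S\|\le6,\qquad\mathcal D/2\le j\kappa^2,\qquad\|\mathcal A^t\|\le C_L\,0.96^t,\qquad\sum_{t\ge0}\|\mathcal A^t\mathcal B\|\le C_L,$$

where $1\le C_L\le C^L$. Together with (5), this proves (a).

(b) We use the standard second-moment argument, as in Yan (2027, Theorem 2). Scaling $\Sigma_s$ and $\lambda$ by a common factor only rescales the state. It therefore suffices to treat $r=1/(2C_L)$.

At a state with $\|\xi\|\le1$, we have $\|b\|^2\le6$. Normalize $w$ so that $\mathbb Ew=1$. Then $\mathbb E[w(\nu-m)]=0$, and (5) gives $\mathbb Ew^2\le Ce^{j\kappa^2}$. Tilting the law of $\nu$ by $w^2$ gives a Gaussian law with bounded mean and covariance at most $I_{d_s}$, where $d_s\le3n$. Hence $\mathbb E[w^2\|\nu-m\|^2]\le Cne^{j\kappa^2}$.

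Set $\delta:=\beta r/C_L$. By Chebyshev's inequality, except with probability $Cne^{j\kappa^2}/(K\delta^2)$,

$$\frac1K\sum_kw(\nu_k)\ge\frac12,\qquad\Big\|\frac1K\sum_kw(\nu_k)(\nu_k-m)\Big\|\le\frac\delta2 .$$

These two inequalities imply $\|\varepsilon\|\le\delta$. If this bound has held at all times before $t'$, then (2) gives

$$\|\xi_{t'}\|\le C_L\,0.96^{\,t'}\|\xi_0\|+\beta r\le1,$$

so the estimate applies again at time $t'$. A union bound over the first time at which it fails proves (b), since $\delta^{-2}=4C_L^4/\beta^2$. ∎
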